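# The Price of Pretraining in Synthetic Oversampling and Augmentation: Sharp Scaling Laws for Generators That Read Their Own Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models are increasingly used to oversample underrepresented groups. Existing theory shows that a suitably constructed transformer can generate accurate synthetic rows indefinitely, but that transformer is told which rows of its context are real. This article determines what is possible when a generator lacks this information and is trained for next-token prediction. Suppose its pretraining loss at row $t$ exceeds the optimum by at most $\kappa/t$. For oversampling $n$ real rows to a table of $T$ rows in a parametric model, the optimal worst-case squared bias is $n^{-1}\min(T/n,n)^{(1-2\kappa)_+}$, up to a logarithm. For unlimited augmentation, a scaling law $n^{-\beta}$ becomes $n^{-\min(\beta,2\kappa)}$, up to logarithms. In particular, an exponential rate becomes polynomial. When all real rows come first, the exponent survives, and the optimal inflation of the risk in high-dimensional models is exactly $1+\beta/(\beta+2\kappa)$. The lower bounds hold for every architecture and every downstream learner. Perfect pretraining is therefore incompatible with robustness to a model's own samples, while a logarithmic total excess loss restores it.

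## 1 Introduction

In imbalanced classification and spurious correlation, some groups have too few samples for reliable learning. Oversampling fills these groups with artificial rows. Classical methods interpolate between observed rows (Chawla et al., 2002). Recent methods write the rows as text and ask a large language model (LLM) for more (Borisov et al., 2023).

Nakada, Xu, Li and Zhang (2024) gave this practice a theoretical foundation. They bound the balanced excess risk by a vanishing variance term plus the squared bias of the generator. They then construct a transformer whose bias is exponentially small in the number of seed rows, however many rows it has already generated. Later work sharpened the downstream analysis (Xia and Klusowski, 2026; Ma, Zhang and Zhang, 2026) and obtained optimal rates for generation from a real prompt (Fu et al., 2026).

Two features of that transformer motivate this article. First, its existence is a statement about expressive power, and the authors leave aside what pretraining would produce. Second, its positional encoding contains the number of seed rows, and the construction uses this number to discard generated rows. A pretrained model sees only a list of rows, and it has been trained to treat all of them as evidence. Ortega et al. (2021) call the resulting error self-delusion. Robinson (2026) finds experimentally that earlier generated records in a shared context distort later ones. The same problem arises when an oversampled table keeps receiving real rows and is reused for prompting or fine-tuning after their origin has been lost.

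The literature on model collapse studies such feedback for particular training rules (Shumailov et al., 2024; Gerstgrasser et al., 2024; Dey and Donoho, 2024). Amin et al. (2026) show that better rules exist. Closest to this article, Kanabar and Gastpar (2025) prove minimax bounds for discrete distributions when the mixing proportions are known and the earlier estimators are fixed. In the regimes where their bounds match, a batch with real fraction $\alpha$ is discounted by $\alpha^2$. Kanabar and Gastpar (2026) study watermark detectors and masking in that setting. To our knowledge, no earlier result relates the damage from feedback to the quantity that pretraining minimizes, the next-token loss on real data. In spirit, our question resembles that of Kalai and Vempala (2024), who derive hallucination from calibration.

We give three sharp answers in terms of an index $\kappa$, the excess pretraining loss in nats per $e$-fold increase of the context length.

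First, we derive the scaling law for oversampling when real and synthetic rows are interleaved in an unknown order. The imbalance ratio multiplies the parametric rate with exponent $(1-2\kappa)_+$. There is thus a phase transition at $\kappa=1/2$.

Second, we show that under unlimited augmentation the best scaling exponent is $\min(\beta,2\kappa)$, where $\beta$ is the exponent on real data. This covers parametric models, nonparametric models and the finite candidate sets of Nakada et al. (2024). A perfectly pretrained model is inconsistent in the worst case. Keeping an exponential rate requires a total excess loss linear in the context length.

Third, when the real rows form a prompt, we find the exact optimal constant $1+\beta/(\beta+2\kappa)$.

We write $[T]=\{1,\dots,T\}$, $x_+=\max(x,0)$, and $\wedge,\vee$ for minimum and maximum. Total variation distance is $\mathrm{TV}$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants, also written $c$ and $C$. These may depend on the model, the prior, $\kappa$ and the constant $C_Q$ of Definition 1, but not on sample sizes.

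Section 2 describes the setting and the algorithm. Section 3 treats oversampling and augmentation, and Section 4 treats generation from a prompt. Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Synthetic Oversampling and Augmentation

We first define pretrained generators and their bias. We then give the generator that attains the rates of Section 3.

### 2.1 Problem setup

We consider one group, and return to several groups in Corollary 1. Its rows lie in a standard Borel space $\mathcal Z$ and follow an unknown distribution $P\in\mathcal P$.

A row can be written as text in more than one way, for instance with "3.0" or "3.00". We model this by a formatting bit, called a *mark*. Real rows are never marked, a generator may mark its rows, and deserialization erases the mark. Our lower bounds hold with or without this bit.

A *generator* is a sequence $Q=(q_t)_{t\ge1}$ of conditional distributions $q_t(\cdot\mid Z_{1:t-1})$ for the next, possibly marked, row. Let $\bar q_t$ be the distribution of that row after deserialization. Every autoregressive model is a generator. So is every deterministic rule that refits a model to the accumulated table and then samples from it.

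Pretraining tables are formed by drawing $P$ from a prior $\Pi$ on $\mathcal P$ and then drawing i.i.d. rows from $P$. Denote this law by $\mathbb P_\Pi$. Let $\Pi_t$ be a version of the posterior after $t$ rows, with marks ignored. The next-row cross-entropy is minimized by the Bayes predictor $p_t=\int P\,d\Pi_{t-1}(P)$. The excess loss of $Q$ is
$$
\varepsilon_t=\mathbb E_\Pi\,\mathrm{KL}(p_t\,\|\,q_t),\qquad \Delta(k,T)=\sum_{t=k+1}^T\varepsilon_t .
$$

**Definition 1.** For $\kappa\ge0$, a generator is *$\kappa$-pretrained* if $C_Q:=\sum_{t\ge1}(\varepsilon_t-\kappa/t)_+<\infty$.

The scale $1/t$ is the natural one. In regular models, each unknown parameter costs the Bayes predictor about $\frac12\log T$ nats over $T$ rows (Clarke and Barron, 1990). Thus $\kappa=1/2$ is the cost of one superfluous parameter.

A *schedule* is a set $S\subset[T]$. Row $t$ is a fresh draw from $P$ if $t\in S$, and is drawn from $q_t(\cdot\mid Z_{1:t-1})$ otherwise. The generator is not told $S$. In oversampling, $|S|$ is the minority size and $T$ is the majority size. The worst-case squared bias is
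$$
\mathcal R_Q(n,T)=\sup_{P\in\mathcal P}\ \sup_{S\subset[T],\,|S|\ge n}\ \mathbb E\,\mathrm{TV}^2(\bar q_{T+1},P).
$$
For lower bounds, we replace $\bar q_{T+1}$ by an arbitrary randomized estimator $A(Z_{1:T})$, which may know $n$, $T$, $Q$ and $\Pi$:
$$
\underline{\mathcal R}_Q(n,T)=\inf_A\ \sup_{P\in\mathcal P}\ \sup_{S\subset[T],\,|S|\ge n}\ \mathbb E\,\mathrm{TV}^2(A,P)\ \le\ \mathcal R_Q(n,T).
$$

### 2.2 A general algorithm for synthetic data generation

The generator follows the Bayes predictor and very rarely marks a row. If it sees a mark, or if its context stops looking like real data, it marks almost every row. It can then recognize new real rows.

Let $\mathcal P$ be totally bounded in total variation, with log covering number $H(\delta)$. For each $k\ge1$, take a minimal $2^{-k}$-net in $\mathcal P$. For each ordered pair in the net, take a set attaining their total variation distance, as in Yatracos (1985). List these sets in order of $k$ as $E_1,E_2,\dots$. For a signed measure $\nu$ and an integer $m\ge0$, define
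$$
\|\nu\|_m=\sup_{j\ge1}\frac{|\nu(E_j)|}{\sqrt{\log\{(m+2)j\}}}.
$$
Set $b=2\kappa+2$, $u=\sqrt{2b+6}$ and $K=5u+3$. Let $\hat P_s$ be the empirical distribution of the first $s$ rows. A context of length $m\ge1$ is *quiet* if it contains no mark and
$$
\|\hat P_s-p_{m+1}\|_m\vee\|p_s-p_{m+1}\|_m\le K/\sqrt s\quad\text{for all }s\in[m],\tag{1}
$$
$$
\Pi_m\{P':\|P'-p_{m+1}\|_m\le K/\sqrt m\}\ge1-m^{-b}.\tag{2}
$$
The empty context is quiet. Row $s$ is *certified* if it is unmarked and $Z_{1:s-1}$ is not quiet.

**Algorithm 1 (generation of row $t$).**

1. If $Z_{1:t-1}$ is quiet, draw a row from $p_t$, mark it with probability $1-\{t/(t+1)\}^\kappa$, and output it.
2. Otherwise, let $\sigma$ be the length of the longest quiet prefix. Let $v$ be the number of certified rows and $\check P$ their empirical distribution.
3. Form $\mathcal C=\{P'\in\mathcal P:\|P'-\check P\|_{\sigma+v}<K/\sqrt v\}$. If $v=0$ or this set is empty, put $\mathcal C=\mathcal P$.
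4. Choose $\tilde P\in\mathcal C$ minimizing $\|\tilde P-p_{\sigma+1}\|_\sigma$ to within $1/t$.
5. With probability $(t+1)^{-b}$, output an unmarked draw from $p_t$. Otherwise, output a marked draw from $\tilde P$.

The choice in line 4 can be made measurably from a countable dense subset of $\mathcal P$. We denote this generator by $Q^*$. It does not use $n$, $T$ or $S$.

Marking is a simple form of watermarking (Kirchenbauer et al., 2023). Setting aside some rounds to obtain uncontaminated information also appears in Amin et al. (2026). The issue here is how little marking suffices, since every chance of a mark on a real context costs pretraining loss.

## 3 Theory for Synthetic Oversampling and Augmentation

We state the conditions, then the scaling law in the imbalance ratio, and then the scaling law for unlimited augmentation.

### 3.1 Regularity conditions

**Assumption 1.** The class $\mathcal P$ has at least two members, and $dP/dP'\le B<\infty$ for all $P,P'\in\mathcal P$.

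**Assumption 2.** One of the following holds.

- **(F)** $\mathcal P$ is finite. In this case put $\beta=\infty$ and $n^{-\beta}=0$.
- **(P)** $\mathcal P=\{P_\vartheta:\vartheta\in\Theta\}$ for a bounded $\Theta\subset\mathbb R^d$, and $\Pi$ has a bounded Lebesgue density. Moreover, $\mathrm{TV}^2(P_\vartheta,P_{\vartheta'})\gtrsim\|\vartheta-\vartheta'\|^2\gtrsim\chi^2(P_\vartheta\|P_{\vartheta'})$, and some estimator from $n$ real rows satisfies $\sup_\vartheta\mathbb E\|\hat\vartheta_n-\vartheta\|^2\lesssim1/n$.
- **(N)** For some $\beta\in(0,1)$, $H(\delta)\lesssim\delta^{-2(1-\beta)/\beta}$, and the minimax squared total variation risk from $n$ real rows is at least of order $n^{-\beta}$.

Assumption 1 is used for the lower bounds. It holds in softmax models with bounded logits. For fixed embeddings, the model of Nakada et al. (2024) falls under (F). Case (P) includes $P_\vartheta(z)\propto\exp\langle\vartheta,u_z\rangle$ on a finite vocabulary, with $\vartheta$ in a ball and embeddings $u_z$ that affinely span $\mathbb R^d$. Case (N) includes Hölder balls of smoothness $r$ of densities on $[0,1]^d$ with values in $[1/2,2]$, for which $\beta=2r/(2r+d)$. In cases (F) and (N), the prior is arbitrary.

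### 3.2 Theory for synthetic oversampling

Define
$$
\varphi_\kappa(n,T)=\frac1n\Big(\frac Tn\wedge n\Big)^{(1-2\kappa)_+}.
$$

**Theorem 1.** *Suppose Assumptions 1 and 2(P) hold, and let $\kappa\ge0$. For all sufficiently large $n$ and all $T\ge n$:*

*(i) every $\kappa$-pretrained generator satisfies $\underline{\mathcal R}_Q(n,T)\gtrsim\varphi_\kappa(n,T)$;*

*(ii) $Q^*$ is $\kappa$-pretrained and satisfies $\mathcal R_{Q^*}(n,T)\lesssim\varphi_\kappa(n,T)\log n$.*

For $\kappa=0$, the $n$ real rows are worth only $n^2/T$ rows, which agrees with the discount of Kanabar and Gastpar (2025). The effective imbalance ratio is then the square of the original one. For $\kappa\ge1/2$, the imbalance ratio disappears from the bound. The hard schedule in (i) is a natural one: an initial batch of seeds, followed by real rows arriving at random at a constant rate.

**Imbalanced classification and spurious correlation.** Let $\mathcal G$ be a finite set of groups: two for binary classification, or four with a binary spurious feature. Each group has its own distribution $P^{(g)}\in\mathcal P$ and its own independently generated table. Each table has $n_{\rm maj}$ rows, of which at least $n_{\min}$ are real. For a loss $\ell$, let $\theta_{\rm bal}$ minimize the balanced risk
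$$
R_{\rm bal}(\theta)=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\mathbb E_{P^{(g)}}\,\ell(\theta;g,Z),\qquad\theta\in\mathbb R^p.
$$

**Corollary 1.** *Suppose the conditions of Theorem 1 hold. Let $\ell$ be uniformly strongly convex and uniformly smooth in $\theta$, with $\nabla\ell(\theta_{\rm bal};g,z)$ uniformly bounded. Use $Q^*$ in each group, draw $N$ independent rows from each final generator, and let $\hat\theta$ minimize their empirical loss. Then*
$$
\mathbb E R_{\rm bal}(\hat\theta)-R_{\rm bal}(\theta_{\rm bal})\lesssim\varphi_\kappa(n_{\min},n_{\rm maj})\log n_{\min}+1/N .
$$
*Conversely, if $\mathcal Z$ is finite, there is such a loss for which all $\kappa$-pretrained generators and all learners have worst-case excess risk $\gtrsim\varphi_\kappa(n_{\min},n_{\rm maj})$.*

This identifies the bias floor in the augmentation scaling law of Nakada et al. (2024) for generators that read their own samples.

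### 3.3 Theory for synthetic augmentation

We now allow any number of synthetic rows.

**Theorem 2.** *Suppose Assumption 1 and either 2(F) or 2(N) hold, and let $\kappa\ge0$. For all sufficiently large $n$:*

*(i) every $\kappa$-pretrained generator satisfies $\underline{\mathcal R}_Q(n,T)\gtrsim n^{-\beta}+n^{-2\kappa}$ for all $T\ge n^2$;*

*(ii) $Q^*$ is $\kappa$-pretrained and satisfies $\mathcal R_{Q^*}(n,T)\lesssim n^{-\beta}+\{(\log n)/n\}^{2\kappa}$ for all $T\ge n$.*

Together with Theorem 1, where $\beta=1$, this gives the optimal exponent $\beta\wedge2\kappa$ in all three cases. In case (N) with $\kappa>\beta/2$, there is no logarithmic loss. A single generator then attains the real-data minimax rate under every schedule, at a total pretraining cost of $\kappa\log T+O(1)$ nats.

The exponent $2\kappa$ has a simple explanation. Order $n$ real rows are statistically invisible among $n^2$ rows of the Bayes predictor. A $\kappa$-pretrained model must behave like the Bayes predictor on those rows with probability at least of order $(n^2)^{-\kappa}$. The upper bound shows that no other schedule is substantially worse.

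The same argument applies to arbitrary excess losses.

**Corollary 2.** *Under Assumption 1, there are $c,C>0$, depending only on $\mathcal P$, such that every generator satisfies*
$$
\underline{\mathcal R}_Q(n,T)\ge c\exp\big[-C\{\Delta(0,T)+n^2/T\}\big]-e^{-n/4}\qquad(T\ge8n).
$$
*In particular, if $\sup_T\underline{\mathcal R}_Q(n,T)$ decays exponentially in $n$, then $\liminf_T\Delta(0,T)/T>0$.*

By Pinsker's inequality, these lower bounds also hold for the KL criterion of Nakada et al. (2024). Their exponential guarantee therefore cannot extend to unknown schedules for any transformer whose average excess loss vanishes.

## 4 Theory for Pretrained Models as In-Context Generators

We now take $S=[n]$, so that the model receives a real prompt and continues it in one run. This is the protocol of the transformer theorem of Nakada et al. (2024), with $n$ removed from the positional encoding. Here the exponent survives, and we can find the exact constant.

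### 4.1 Data generating process

Let $P\sim\Pi$. The downstream target is a feature mean $\mu(P)$ in a separable Hilbert space, so it is affine in $P$. Assume $\mathbb E_\Pi\|\mu(P)\|^2<\infty$. Define
$$
\mu_t=\mathbb E_\Pi[\mu(P)\mid Z_{1:t}]=\mu(p_{t+1}),\qquad r_t=\mathbb E_\Pi\|\mu(P)-\mu_t\|^2 .
$$
Thus $r_n$ is the smallest risk attainable when $n$ is known. A *learner* is a sequence of maps $A_T(Z_{1:T})$ that does not depend on $n$. One example is the mean $\mu(\bar q_{T+1})$ of the generator itself. The risk of a learner with $n$ seeds is
$$
G(n)=\limsup_{T\to\infty}\mathbb E\|A_T-\mu(P)\|^2 .
$$

**Assumption 3.** For some $\beta>0$, $n^\beta r_n$ has a finite positive limit. Moreover, whenever $n\to\infty$ and $n'/n\to c>1$, the ratio $\|\mu_{n'}-\mu_n\|^2/r_n$ tends to $1-c^{-\beta}$ in $\mathbb P_\Pi$-probability.

The second condition says that the squared increment concentrates around its mean, as it does when many coordinates are learned at once. For example, take the Gaussian sequence model with unit noise and independent prior coordinates $N(0,j^{-2r-1})$. Then $r_n=\sum_j(n+j^{2r+1})^{-1}$ and $\beta=2r/(2r+1)$. The coordinates of $\mu_{n'}-\mu_n$ are independent Gaussians of variance at most $1/n$. Its squared norm therefore has variance at most $2r_n/n=o(r_n^2)$.

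Assumptions 1 and 2 are not needed in this section.

### 4.2 The exact trade-off between prediction and generation

Define a generator $Q^\circ$ as follows. While its context has no mark, it draws from $p_t$ and marks the row with probability $1-\{t/(t+1)\}^\kappa$. If the first mark is at row $\tau$, it draws all later rows from
$$
\sum_{i=1}^{\tau}\Big\{\Big(\frac i\tau\Big)^{\beta+\kappa}-\Big(\frac{i-1}\tau\Big)^{\beta+\kappa}\Big\}\,p_i.\tag{3}
$$

**Theorem 3.** *Let $\kappa\ge0$.*

*(i) Under Assumption 3, every $\kappa$-pretrained generator and every learner satisfy*
$$
\limsup_{n\to\infty}\frac{G(n)}{r_n}\ge1+\frac{\beta}{\beta+2\kappa}.
$$

*(ii) Under Assumption 3, $Q^\circ$ has $\varepsilon_t\le\kappa/t$, and its own mean satisfies $G(n)/r_n\to1+\beta/(\beta+2\kappa)$.*

*(iii) For $P=N(\mu,I_d)$ with $\mu\sim N(0,I_d)$ and $d\ge3$, the conclusion of (ii) holds with $\beta=1$. The conclusion of (i) holds with right-hand side $1+(1-2/d)/(1+2\kappa)$.*

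For the Bayes predictor, the factor $2$ is classical, because its continuation reveals one posterior draw (see Fong, Holmes and Walker, 2023). Theorem 3 shows that no learner can repair this loss, and gives the exact return on each unit of excess pretraining loss. In terms of sample size, $n$ seeds are worth
$$
n\Big(\frac{\beta+2\kappa}{2\beta+2\kappa}\Big)^{1/\beta}.
$$
For $\beta=1/4$, perfect pretraining thus retains the value of one seed in sixteen.

## 5 Discussion

Next-token prediction rewards a model for believing its context, whereas reliable generation requires it to discount its own rows. Our results give the optimal exchange rate between these goals. They also show that the conflict is cheap to resolve, since a logarithmic total excess loss restores every polynomial scaling law considered here.

The results have several limitations. A user who knows which rows are real can avoid the problem by prompting with those rows alone in separate decoding runs, as Nakada et al. (2024) do in their experiments. Our upper bounds use a formatting bit and the Bayes posterior, and we do not realize them with transformers of bounded size. Without the formatting bit, the lower bounds remain valid but may not be attained. Logarithmic gaps remain in Theorem 1, and in Theorem 2 when $2\kappa\le\beta$. Finally, for nonparametric models with $2\kappa<\beta$, we have not determined the rate in the range $n\ll T\ll n^2$.

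## Appendix A. Theory about synthetic oversampling and augmentation

### A.1 Auxiliary lemmas for the lower bounds

Appending synthetic rows is a randomization of the table. Hence $\underline{\mathcal R}_Q(n,T)$ is nondecreasing in $T$, and it is at least the minimax risk from $n$ real rows. For a $\kappa$-pretrained generator, Definition 1 and the Cauchy–Schwarz inequality give
$$
\Delta(k,T)\le\kappa\log\frac{T}{k\vee1}+C,\qquad\sum_{t\le T}\sqrt{\varepsilon_t}\le2\sqrt{\kappa T}+\sqrt{C_QT}.\tag{4}
$$

The pretraining loss constrains $Q$ only on real tables. The next lemma therefore carries out Le Cam's two-point argument under $\mathbb P_\Pi$.

**Lemma 1.** *Suppose Assumption 1 holds. Let $0\le k\le T$, $0<\rho\le1/2$ and $\Delta=\Delta(k,T)<\infty$. Draw $P'\sim\Pi$ and then $Z_{1:T}$ i.i.d. from $P'$. Let $P_0,P_1$ be either*

*(a) two fixed distinct members of $\mathcal P$, with $k=0$, or*

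*(b) two independent draws from $\Pi_k$, independent of everything else given $Z_{1:k}$.*

*Put $D=\max_i\mathbb E\chi^2(P_i\|P')$ and $\delta=\mathbb P\{k+\mathrm{Bin}(T-k,\rho)<n\}$. Then*
$$
\underline{\mathcal R}_Q(n,T)+\delta\ge\tfrac14\exp\{\mathbb E\log\mathrm{TV}^2(P_0,P_1)-\Delta-2W\},
$$
*where*
$$
W=\rho\sqrt{(T-k)D}+\rho^2(T-k)D+\rho\sqrt{2D}\sum_{t=k+1}^T\sqrt{\varepsilon_t}+\rho B\Delta .
$$

**Proof.** *Step 1: change of measure.* Let the schedule contain $[k]$, and contain each later index independently with probability $\rho$. It has fewer than $n$ elements with probability $\delta$. If the truth is $P_i$, each row $t>k$ has conditional law $(1-\rho)q_t+\rho P_i$.

All expectations below refer to the experiment in the statement. There, given $(P_0,P_1,Z_{1:t-1})$, the row $Z_t$ has law $p_t$, and $p_t$ is the conditional mean of $P'$.

Let $\Lambda_t$ be the density of the absolutely continuous part of $q_t$ with respect to $p_t$, evaluated at $Z_t$. Its conditional mean is at most one, and $\mathbb E\log\Lambda_t=-\varepsilon_t$. Let $f_{i,t}=(dP_i/dp_t)(Z_t)\in[0,B]$. Its conditional mean is one, and $\mathbb E(f_{i,t}-1)^2\le D$ by convexity of $\chi^2$. Put
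$$
L_i=\prod_{t=k+1}^T\{(1-\rho)\Lambda_t+\rho f_{i,t}\}.
$$

In case (b), $(P_i,Z_{1:k})$ has the same law as $(P',Z_{1:k})$. In both cases, therefore, the worst-case risk of an estimator $A$, plus $\delta$, is at least $\mathbb E[L_i\mathrm{TV}^2(A,P_i)]$ for each $i$. Average over $i$ and use the triangle inequality and then Jensen's inequality. This gives the lower bound
$$
\tfrac14\mathbb E[\mathrm{TV}^2(P_0,P_1)\,(L_0\wedge L_1)]\ge\tfrac14\exp\{\mathbb E\log\mathrm{TV}^2(P_0,P_1)+\mathbb E\min_i\log L_i\}.
$$

*Step 2: the likelihood ratios.* Let $w=\rho f/(1-\rho+\rho f)$. Then $|w-\rho|\le\rho|f-1|$ and
$$
(1-\rho)\Lambda+\rho f=\{1+\rho(f-1)\}\{(1-w)\Lambda+w\}.
$$
Concavity of the logarithm, together with $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, yields
$$
\log\{(1-\rho)\Lambda+\rho f\}\ge(1-\rho)\log\Lambda+\rho(f-1)-\rho^2(f-1)^2-\rho|f-1||\log\Lambda|.\tag{5}
$$
Sum (5) over $t$. The first sum does not depend on $i$ and has mean at least $-\Delta$. The second is a martingale sum, with expected absolute value at most $\rho\sqrt{(T-k)D}$. The third has expected absolute value at most $\rho^2(T-k)D$.

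For the fourth, put $\zeta=\Lambda-1-\log\Lambda\ge0$, so that $\mathbb E\zeta_t\le\varepsilon_t$. If $\Lambda\ge1$, then $\zeta\ge(\log\Lambda)^2/2$. If $\Lambda<1$, then $|\log\Lambda|=\zeta+(1-\Lambda)$ and $\zeta\ge(1-\Lambda)^2/2$. In both cases $|\log\Lambda|\le\sqrt{2\zeta}+\zeta$. Hence
$$
\mathbb E\big[|f_{i,t}-1||\log\Lambda_t|\big]\le\sqrt{2D\varepsilon_t}+B\varepsilon_t .
$$
Adding the error terms for $i=0,1$ gives $\mathbb E\min_i\log L_i\ge-\Delta-2W$. ∎

**Lemma 2.** *Under Assumption 2(P), in case (b) of Lemma 1 with $k\ge1$, we have $D\lesssim1/k$ and $\mathbb E\log\mathrm{TV}^2(P_0,P_1)\ge-\log k-C$.*

**Proof.** The parameters $\vartheta_0,\vartheta_1,\vartheta'$ are conditionally i.i.d. given $Z_{1:k}$. Thus
$$
D\lesssim\mathbb E\|\vartheta_0-\vartheta'\|^2\le4\,\mathbb E\|\hat\vartheta_k-\vartheta'\|^2\lesssim1/k .
$$

Next, regard $\vartheta_1$ as a randomized estimator of $\vartheta_0$ from $k$ real rows. Partition $\mathbb R^d$ into cubes of side $k^{-1/2}$. Those meeting $\Theta$ have bounded total volume. In each such cube, fix a point $\vartheta^*\in\Theta$. For $\vartheta\in\Theta$ in the same cube, $1+\chi^2(P_\vartheta^{\otimes k}\|P_{\vartheta^*}^{\otimes k})\le(1+C/k)^k\lesssim1$. By the Cauchy–Schwarz inequality,
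$$
\mathbb P_\vartheta(\sqrt k\|\vartheta_1-\vartheta\|\le y)\lesssim\mathbb P_{\vartheta^*}(\sqrt k\|\vartheta_1-\vartheta\|\le y)^{1/2}.
$$
By Jensen's inequality and Fubini's theorem, the average of the right side over $\vartheta$ in the cube is $O(y^{d/2})$. Since the prior density is bounded, $\mathbb P(\sqrt k\|\vartheta_1-\vartheta_0\|\le y)\lesssim y^{d/2}$. Integrating gives $\mathbb E\log(\sqrt k\|\vartheta_1-\vartheta_0\|)\ge-C$, and the claim follows from 2(P). ∎

### A.2 Analysis of Algorithm 1

Suppose $\nu_1,\nu_2,\dots$ are random signed measures such that, for each $j$, the $\nu_t(E_j)$ are martingale differences in $[-1,1]$. Azuma's inequality and a union bound give
$$
\mathbb P\Big(\Big\|\sum_{t\le s}\nu_t\Big\|_m>u\sqrt s\Big)\le\sum_{j\ge1}2\{(m+2)j\}^{-u^2/2}\le4(m+2)^{-b-3}.\tag{6}
$$
The seminorm $\|\cdot\|_m$ is nonincreasing in $m$. For $m\ge1$, it is at most one on differences of probability measures. We also use that $\|\cdot\|_n\lesssim\|\cdot\|_m$ if $m\lesssim n^3$, and that $\|\cdot\|_m\lesssim\|\cdot\|_n$ if $m\ge n/2$.

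**Lemma 3.** *$Q^*$ is $\kappa$-pretrained.*

**Proof.** Work under $\mathbb P_\Pi$ and fix $m\ge1$. Let $F$ be the event that $\|\hat P_s-P\|_m>u/\sqrt s$ for some $s\le m$. By (6), $\mathbb P(F)\le4m^{-b-2}$. By Doob's maximal inequality, with probability at least $1-8m^{-2}$, the event $F$ does not occur and $\mathbb P(F\mid Z_{1:s})\le m^{-b}$ for all $s\le m$.

In that case, for all $s\in[m]$,
$$
\Pi_s\{P':\|P'-\hat P_s\|_m>u/\sqrt s\}\le m^{-b}.
$$
It follows that $\|p_{s+1}-\hat P_s\|_m\le(u+1)/\sqrt s$ and $\|p_{s+1}-P\|_m\le(2u+1)/\sqrt s$. The triangle inequality now gives (1) and (2) with $K=5u+3$.

On a quiet context, $\mathrm{KL}(p_t\|q_t)=\kappa\log(1+1/t)$. On any other context, it equals $b\log(t+1)$. Hence $\varepsilon_1\le\kappa$, and $\varepsilon_t\le\kappa/t+8b(t-1)^{-2}\log(t+1)$ for $t\ge2$. ∎

For a sufficiently large constant $C_0=C_0(\kappa)\ge1$, define
$$
\omega_n(x)=\sup\{\mathrm{TV}^2(P,P'):P,P'\in\mathcal P,\ \|P-P'\|_n\le C_0/\sqrt x\}.
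$$

**Proposition 1.** *For every $P\in\mathcal P$ and $S\subset[T]$ with $|S|=n\ge2$, the generator $Q^*$ satisfies*
$$
\mathbb E\,\mathrm{TV}^2(\bar q_{T+1},P)\lesssim n^{-b}+\sup\Big\{\Big(\frac xn\Big)^{2\kappa}\omega_n(x):\ 1\vee\frac{n^2}{4T}\le x\le n\Big\}.\tag{7}
$$

**Proof.** Write $S=\{t_1<\dots<t_n\}$, and put
$$
t^*=t_{\lceil n/2\rceil},\qquad x=1\vee\max_{i\le\lceil n/2\rceil}\frac{i^2}{t_i}.
$$
Then $x$ is deterministic and $n^2/(4t^*)\le x\le n$, so it lies in the range of (7). Let $\sigma\le T$ be the length of the longest quiet prefix of $Z_{1:T}$. If $\sigma<T$, let $v$, $\check P$, $\mathcal C$ and $\tilde P$ be the quantities used for row $T+1$. In that case $\mathrm{TV}(\bar q_{T+1},\tilde P)\le n^{-b}$.

*Step 1: the probability of a long quiet prefix.* Whatever the context, a synthetic row $t$ is unmarked with probability at most $\{t/(t+1)\}^\kappa$. A quiet prefix has no marks. So for $m\le T$,
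$$
\mathbb P(\sigma\ge m)\le\Big\{\frac1{m+1}\prod_{t_i\le m}\Big(1+\frac1{t_i}\Big)\Big\}^\kappa.\tag{8}
$$
For $i\le\lceil n/2\rceil$, we have $t_i\ge i\vee(i^2/x)$. At $m=t^*$, the product in (8) is therefore at most
$$
\prod_{i\le\lceil x\rceil}(1+1/i)\cdot\exp\Big(\sum_{i>\lceil x\rceil}x/i^2\Big)\le3ex .
$$
Since $t^*\ge n^2/(4x)$,
$$
\mathbb P(\sigma\ge t^*)\le(12e)^\kappa(x/n)^{2\kappa}.\tag{9}
$$
The product in (8) is also always at most $n+1$, so $\mathbb P(\sigma>n^3)\lesssim n^{-2\kappa}\mathbf 1\{T>n^3\}$. When $T>n^3$, the range in (7) contains $1$, and $\omega_n(1)$ is the squared diameter of $\mathcal P$. This probability is thus absorbed by (7), and we may assume $\sigma\le n^3$.

*Step 2: a good event.* Put $\nu_t=\delta_{Z_t}-P$ for $t\in S$, and $\nu_t=(\delta_{Z_t}-p_t)\mathbf 1\{Z_t\text{ unmarked}\}$ for $t\notin S$. These are martingale differences, because an unmarked synthetic row has conditional law $p_t$.

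Whether a real row is certified is determined by the preceding rows. So the certified real rows form an initial segment of an i.i.d. sequence $Y_1,Y_2,\dots$ from $P$. The number $M$ of certified synthetic rows satisfies $\mathbb Ee^M\le\prod_t\{1+(e-1)(t+1)^{-b}\}\lesssim1$.

By (6) and Markov's inequality, with probability $1-O(n^{-b})$ we have, for all $s$ and $i$,
$$
\Big\|\sum_{t\le s}\nu_t\Big\|_{s\vee n}\le u\sqrt s,\qquad\Big\|\sum_{l\le i}(\delta_{Y_l}-P)\Big\|_{i\vee(n-1)}\le u\sqrt i,\qquad M\le b\log n.\tag{10}
$$
We work on this event.

Suppose $\sigma<T$. Every real row after position $\sigma+1$ is certified, so $\sigma+v\ge n-1$. Also $v\le n+b\log n$, and $M\le\sqrt{bv\log n}$ because $M\le v$. If $v\ge1$, then
$$
v\|\check P-P\|_{\sigma+v}\le u\sqrt v+M/\sqrt{\log n}\le(u+\sqrt b)\sqrt v<K\sqrt v .
$$
Hence $P\in\mathcal C$, and this also holds if $v=0$.

*Step 3: the case $\sigma<t^*$.* Here $\sigma<T$ and $v\ge\lfloor n/2\rfloor$. Both $P$ and $\tilde P$ belong to $\mathcal C$, and $\sigma+v\lesssim n^3$. Therefore $\|\tilde P-P\|_n\lesssim n^{-1/2}$, and $\mathrm{TV}^2(\tilde P,P)\le\omega_n(n)$.

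*Step 4: the case $\sigma\ge t^*$.* Write $p=p_{\sigma+1}$. For $i\le\lceil n/2\rceil$ and $s=t_i$, the first $s$ rows are unmarked, so
$$
i\,(P-p)=s(\hat P_s-p)-\sum_{t\le s,\ t\notin S}(p_t-p)-\sum_{t\le s}\nu_t .
$$
By (1), (10) and $\sum_{t\le s}t^{-1/2}\le2\sqrt s$, the right side has $\|\cdot\|_n$-seminorm $O(\sqrt s)$. Optimizing over $i$, and using $\|P-p\|_n\le1$, gives $\|P-p\|_n\lesssim x^{-1/2}$.

If $\sigma<T$, then $P\in\mathcal C$ implies $\|\tilde P-p\|_\sigma\le\|P-p\|_\sigma+1/n$. Since $n/2\le\sigma\le n^3$, we get $\|\tilde P-P\|_n\lesssim x^{-1/2}$, and so $\mathrm{TV}^2(\tilde P,P)\le\omega_n(x)$.

If $\sigma=T$, then $\bar q_{T+1}=p$ is the posterior mean. By (2), all but $n^{-b}$ of the posterior mass lies on distributions $P'$ with $\|P'-P\|_n\lesssim x^{-1/2}$. Convexity gives $\mathrm{TV}^2(p,P)\le\omega_n(x)+n^{-b}$.

Combining Steps 3 and 4 with (9) proves (7). ∎

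We next bound $\omega_n$. The sets attached to the $2^{-k}$-net have indices at most $k\exp\{2H(2^{-k})\}$. Approximating $P$ and $P'$ by net points gives
$$
\mathrm{TV}(P,P')\le4\cdot2^{-k}+\|P-P'\|_n\{\log(n+2)+\log k+2H(2^{-k})\}^{1/2}.
$$
In case (P), $H(\delta)\lesssim\log(2/\delta)$, and we take $2^{-k}$ of order $x^{-1/2}$. In case (N), we take $2^{-k}$ of order $x^{-\beta/2}$. In case (F), we fix $k$ so that $8\cdot2^{-k}$ is below the smallest distance between members of $\mathcal P$. For $1\le x\le n$, this yields
$$
\omega_n(x)\lesssim
\begin{cases}
(\log n)/x&\text{in case (P)},\\
1\wedge\{x^{-\beta}+(\log n)/x\}&\text{in case (N)},\\
\mathbf 1\{x\le C\log n\}&\text{in case (F)}.
\end{cases}\tag{11}
$$

### A.3 Proofs of the results in Section 3

The upper bounds in Theorems 1 and 2, truncated at one, are nonincreasing in $n$ up to constant factors. It therefore suffices to prove them for $|S|=n$. We also use the Chernoff bound: a binomial variable with mean at least $2n$ is below $n$ with probability at most $e^{-n/4}$.

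**Proof of Theorem 1.** For (ii), combine Lemma 3, (7) and (11). If $\kappa\ge1/2$, the function $(x/n)^{2\kappa}/x$ is largest at $x=n$. Otherwise it is largest at the left endpoint of the range. In both cases its maximum is of order $\varphi_\kappa(n,T)$.

For (i), Lemmas 1(b) and 2 with $k=T=n$ give $\underline{\mathcal R}_Q(n,n)\gtrsim1/n$. By monotonicity in $T$, it remains to treat $\kappa<1/2$ and $8n\le T\le n^2$. Take
$$
k=\lceil n^2/T\rceil\le T/2,\qquad\rho=4n/T .
$$
Then $\delta\le e^{-n/4}$, and $\rho^2TD\lesssim1$ by Lemma 2. By (4), $\Delta\le2\kappa\log(T/n)+C$, so $\rho\Delta\lesssim1$. The second part of (4) now gives $W\lesssim1$. Hence
$$
\underline{\mathcal R}_Q(n,T)+e^{-n/4}\gtrsim\frac1k\Big(\frac nT\Big)^{2\kappa}\gtrsim\frac1n\Big(\frac Tn\Big)^{1-2\kappa}.
$$
The exponential term is negligible for large $n$. ∎

**Proof of Theorem 2.** For (i), the term $n^{-\beta}$ is the real-data bound. For the other term, apply Lemma 1(a) with $T=n^2$ and $\rho=4/n$. Then $D\le B$ and $\delta\le e^{-n/4}$. By (4), $\Delta\le2\kappa\log n+C$ and $W\lesssim1$. Thus $\underline{\mathcal R}_Q(n,n^2)\gtrsim n^{-2\kappa}$ for large $n$, and monotonicity covers larger $T$.

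For (ii), use Lemma 3, (7) and (11). The range $x\le C\log n$ contributes $O[\{(\log n)/n\}^{2\kappa}]$, which settles case (F). In case (N), each of $x^{2\kappa-\beta}$ and $x^{2\kappa-1}$ is monotone. It therefore suffices to check $x=\log n$ and $x=n$, which gives the stated bound. ∎

**Proof of Corollary 1.** Let $\hat R$ be the empirical loss. Smoothness and strong convexity give
$$
R_{\rm bal}(\hat\theta)-R_{\rm bal}(\theta_{\rm bal})\lesssim\|\hat\theta-\theta_{\rm bal}\|^2\lesssim\|\nabla\hat R(\theta_{\rm bal})\|^2 .
$$
Given the tables, this gradient has variance $O(1/N)$. Since $\nabla R_{\rm bal}(\theta_{\rm bal})=0$, the norm of its mean is at most a constant times the average total variation bias of the generators. Theorem 1(ii) gives the upper bound.

For the converse, take $\ell(\theta;g,z)=\|\theta-e_{g,z}\|^2$, where the $e_{g,z}$ are the standard basis vectors of $\mathbb R^{\mathcal G\times\mathcal Z}$. The excess risk is $\|\hat\theta-\theta_{\rm bal}\|^2$, and block $g$ of $\theta_{\rm bal}$ is $P^{(g)}/|\mathcal G|$. Fix the distributions and schedules of all other groups. Rescale block $g$ of $\hat\theta$, project it onto the simplex, and apply Theorem 1(i). ∎

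**Proof of Corollary 2.** We may assume $\Delta=\Delta(0,T)<\infty$. Apply Lemma 1(a) with $\rho=4n/T$. Since $\sum_t\sqrt{\varepsilon_t}\le\sqrt{T\Delta}$, we have $W\le C(1+\Delta+n^2/T)$ with $C$ depending only on $B$. This proves the inequality.

For the last claim, take $n=\lfloor\alpha T\rfloor$ with $\alpha\le1/8$. Exponential decay forces $\Delta(0,T)+\alpha n\ge c'n$ for large $T$, with $c'>0$ independent of $\alpha$. Now choose $\alpha<c'/2$. ∎

## Appendix B. Theory about in-context generation

**Proof of Theorem 3.** Steps 1 to 3 prove the lower bounds, and Step 4 proves the upper bound. Put $\gamma=1$ in part (i) and $\gamma=1-2/d$ in part (iii), where $r_n=d/(n+1)$.

*Step 1: a bound for all learners.* Fix $c>1$ and an integer $J$. For $0\le k\le J$, put $n_k=\lfloor c^kn\rfloor$, $m_k=\mu_{n_k}$ and $w_k=c^{\beta k}$. Take $n$ large and $T\ge n_J$.

Let $F_k(y)$ be the conditional expectation of $\|A_T-y\|^2$ given $Z_{1:n_k}$, when all later rows are generated by $Q$. All other expectations in Steps 1 to 3 are under $\mathbb P_\Pi$. Given the seeds, the continuation is independent of $P$. So the risk with $n_k$ seeds equals $r_{n_k}+\mathbb EF_k(m_k)$.

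Let $L_k=\prod_{n_{k-1}<t\le n_k}\Lambda_t$, with $\Lambda_t$ as in Lemma 1. For any $y$ determined by $Z_{1:n_{k-1}}$,
$$
F_{k-1}(y)\ge\mathbb E[L_kF_k(y)\mid Z_{1:n_{k-1}}].\tag{12}
$$
Starting from $a_0=1$ and $y_0=m_0$, define
$$
a_k=L_ka_{k-1}+w_k,\qquad\lambda_k=\frac{w_k}{a_k},\qquad y_k=(1-\lambda_k)y_{k-1}+\lambda_km_k,\qquad X_k=m_k-y_{k-1}.
$$
The sequence $a_k$ is a weighted form of the change-point statistic of Shiryaev (1963). The variance decomposition for a two-point mixture gives
$$
L_ka_{k-1}F_k(y_{k-1})+w_kF_k(m_k)=a_kF_k(y_k)+w_k(1-\lambda_k)\|X_k\|^2 .
$$
Take expectations, apply (12) inductively, and drop the final term $\mathbb E[a_JF_J(y_J)]\ge0$. We obtain
$$
\sum_{k=0}^Jw_k\,\mathbb EF_k(m_k)\ge\sum_{k=1}^Jw_k\,\mathbb E[(1-\lambda_k)\|X_k\|^2].\tag{13}
$$
The right side depends on neither the learner nor $T$.

*Step 2: the pretraining budget.* Put $\eta_k=-\mathbb E\log(1-\lambda_k)\ge0$. Since $1-\lambda_k=L_ka_{k-1}/a_k$, the sum of the $\eta_k$ telescopes. Also $\mathbb Ea_J\le\sum_kw_k$. Jensen's inequality and (4) give
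$$
\sum_{k=1}^J\eta_k=\mathbb E\log a_J+\Delta(n_0,n_J)\le(\beta+\kappa)J\log c+C=:\Gamma_J,\tag{14}
$$
where $C$ may depend on $c$, but not on $n$ or $J$.

Let $\xi_k=m_k-m_{k-1}$ and $s_k=\mathbb E\|\xi_k\|^2=r_{n_{k-1}}-r_{n_k}$. Then $X_1=\xi_1$ and $X_{k+1}=(1-\lambda_k)X_k+\xi_{k+1}$. We claim that, as $n\to\infty$,
$$
\mathbb E[(1-\lambda_k)\|X_k\|^2]\ge\gamma\sum_{j=1}^ks_j\exp\Big(-\eta_k-2\sum_{i=j}^{k-1}\eta_i\Big)-o(r_n).\tag{15}
$$

Under Assumption 3, each $\|m_i-m_j\|^2/r_n$ converges in probability to the limit of its mean. Being nonnegative, it also converges in $L^1$. By polarization,
$$
\mathbb E\big|\langle\xi_i,\xi_j\rangle-s_j\mathbf 1\{i=j\}\big|=o(r_n).
$$
Now $X_k=\sum_{j\le k}\xi_j\prod_{i=j}^{k-1}(1-\lambda_i)$, with coefficients in $[0,1]$. Expanding the square and applying Jensen's inequality to each diagonal term proves (15).

In the Gaussian case, $\xi_k\sim N(0,s_kI_d/d)$ is independent of $Z_{1:n_{k-1}}$. We use the inequality
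$$
\mathbb E\log\|z+\xi_k\|^2\ge\log(\|z\|^2+\gamma s_k)\qquad(z\in\mathbb R^d).\tag{16}
$$
To prove it, note that for $h>0$, half the Laplacian of $\log(\|z\|^2+h)$ is at least $(d-2)/(\|z\|^2+h)$. So for a standard Brownian motion $(B_t)$ and any $h>0$, the function
$$
t\mapsto\mathbb E\log\{\|z+B_t\|^2+(d-2)(s_k/d-t)+h\}
$$
is nondecreasing on $[0,s_k/d]$. Comparing the endpoints and letting $h\downarrow0$ gives (16).

Put $U_k=\exp(\mathbb E\log\|X_k\|^2)$. By (16) and the convexity of $t\mapsto\log(e^t+h)$, we have $U_1\ge\gamma s_1$ and $U_{k+1}\ge e^{-2\eta_k}U_k+\gamma s_{k+1}$. The left side of (15) is at least $e^{-\eta_k}U_k$, so (15) holds in this case too.

*Step 3: passage to the limit.* As $n\to\infty$,
$$
w_kr_{n_k}/r_n\to1,\qquad w_ks_j/r_n\to(c^\beta-1)c^{\beta(k-j)}.
$$
Insert (15) into (13), and group the terms by $l=k-j$. Over the $J-l$ terms with a given $l$, each $\eta_i$ has total coefficient at most $2l+1$ in the exponents. Let $I=\limsup_nG(n)/r_n-1$. Letting $T\to\infty$ and then $n\to\infty$, and using convexity and (14), we find
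$$
(J+1)\,I\ge\gamma(c^\beta-1)\sum_{l=0}^{J-1}(J-l)\,c^{\beta l}\exp\Big\{-\frac{(2l+1)\Gamma_J}{J-l}\Big\}.
$$
Divide by $J+1$ and let $J\to\infty$. Fatou's lemma gives
$$
I\ge\gamma(c^\beta-1)\sum_{l\ge0}c^{\beta l-(2l+1)(\beta+\kappa)}=\gamma\,\frac{(c^\beta-1)\,c^{-\beta-\kappa}}{1-c^{-\beta-2\kappa}}.
$$
Letting $c\downarrow1$ yields $I\ge\gamma\beta/(\beta+2\kappa)$.

*Step 4: the generator $Q^\circ$.* This step uses only the power law for $r_n$. Real contexts have no marks, so $\varepsilon_t=\kappa\log(1+1/t)\le\kappa/t$. Up to the first mark $\tau$, the rows can be coupled with a $\mathbb P_\Pi$-sequence independent of $\tau$.

If $\kappa=0$, no row is marked, and $G(n)=r_n+\lim_T(r_n-r_T)=2r_n$.

Now let $\kappa>0$ and put $a=\beta+\kappa$. For $t\ge n$, $\mathbb P(\tau>t)=\{(n+1)/(t+1)\}^\kappa$. Hence $\tau$ is finite, and $\tau/n$ converges in distribution to a variable $V$ with $\mathbb P(V>x)=x^{-\kappa}$ for $x\ge1$. The mean of (3) is
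$$
\mu_0+\sum_{i\le\tau}\{1-(i/\tau)^a\}(\mu_i-\mu_{i-1}).
$$
The event $\{\tau>T\}$ contributes nothing in the limit $T\to\infty$. Orthogonality of martingale increments therefore gives
$$
G(n)-r_n=\mathbb E\Big[\sum_{i\le n}\Big(\frac i\tau\Big)^{2a}(r_{i-1}-r_i)+\sum_{n<i\le\tau}\Big\{1-\Big(\frac i\tau\Big)^a\Big\}^2(r_{i-1}-r_i)\Big].
$$
For each $h>0$, the measures $r_n^{-1}\sum_i(r_{i-1}-r_i)\delta_{i/n}$ converge weakly on $[h,\infty)$ to $\beta x^{-\beta-1}dx$. Summing over dyadic blocks shows that the indices $i\le hn$ contribute $O(h^{2a-\beta}r_n)$. Since $2a>\beta$,
$$
\frac{G(n)}{r_n}-1\to\mathbb E\Big[V^{-2a}\int_0^1\beta x^{2a-\beta-1}dx+\int_1^V\{1-(x/V)^a\}^2\beta x^{-\beta-1}dx\Big].
$$
We have $\mathbb EV^{-s}=\kappa/(\kappa+s)$ and $2a-\beta=\kappa+a$. Moreover, given $V>x$, the ratio $V/x$ has the law of $V$. The limit therefore equals
$$
\frac{\kappa}{\kappa+2a}\cdot\frac{\beta}{\kappa+a}+\frac\beta a\cdot\frac{2a^2}{(\kappa+a)(\kappa+2a)}=\frac{\beta}{\kappa+a}=\frac{\beta}{\beta+2\kappa}.\qquad∎
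$$
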